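# Convergence Analysis of Stochastic Saddle Point Mirror Descent without Strictness – An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic saddle point mirror descent (SSPMD) is known to converge almost surely under strictness conditions and to cycle on bilinear games. This paper finds the dividing line for nonsmooth convex-concave problems on compact convex sets. The iterates converge almost surely to a single saddle point, for every continuously differentiable strongly convex mirror map, if and only if the problem contains no *rotation*. A rotation is a two-dimensional bilinear game embedded at a saddle point through two explicit inequalities. For a prescribed quadratic mirror map, including the Euclidean one, the exact condition is that no rotation be aligned with the metric. We then show that the zeroth-order algorithm (SZSPMD) can overcome this obstruction without modification. If its Gaussian smoothing parameter decreases slowly, it approaches the saddle points of every convex-concave function of at most exponential growth that has no global bilinear block. This includes every globally Lipschitz convex-concave function. For step sizes $k^{-a}$ with $1/2<a<1$, the critical order of the smoothing parameter is $(\log k)^{-1/2}$.

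## I. Introduction

In a saddle point problem, one variable minimizes a function that a second variable maximizes. Zero-sum games, Lagrangian duality and robust learning all lead to problems of this form. The simplest method lets each variable follow its own (sub/super) gradient [2], and mirror descent adapts this method to the geometry of the constraints. Averages of the iterates solve convex-concave problems even under noise [3]. The iterates themselves may circle a solution forever.

Paul, Mahindrakar and Kalaimani [1] studied the iterates of SSPMD through a projected dynamical system in a Hessian metric. They prove almost sure convergence to the set of saddle points [1, Theorem 4]. For SZSPMD they prove convergence to a neighborhood of that set when the function has a Lipschitz gradient and the mirror map has a Lipschitz Hessian [1, Theorem 5]. Both results assume that a pair of best responses to all saddle points is itself a saddle point. Conditions of this type go back to Gol'shtein [4] and Maistrovskii [5], and related continuous-time conditions appear in [6], [7]. For differentiable functions, Mertikopoulos et al. [8] prove convergence under strict coherence and show failure under null coherence. Many problems belong to neither class.

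The closest structural result is due to Holding and Lestas [9]. For $C^2$ functions, they show that the limiting trajectories of the Euclidean projected flow solve a linear differential equation, and they derive a convergence criterion in terms of Hessians along those trajectories. Their argument, like that of Dafermos and Slemrod [10], uses the fact that distances between trajectories do not increase. We borrow that idea for quadratic mirror maps. It is unavailable for general mirror maps, so our main tool is a structure lemma for occupation measures. The use of such measures in stochastic approximation is established; see [11].

Recent work treats persistent bias under an input-to-state stability hypothesis [12] and Markov noise in minimization [13]. Another line of work obtains last-iterate rates for smooth convex-concave problems by adding a regularizer or an anchor to the iteration [14], [15]. Zeroth-order guarantees without strictness likewise use averaging [16] or explicit regularization [17]. We keep the algorithms of [1] unchanged and ask when they converge.

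The contributions are as follows.

1. We replace the strictness assumption of [1] by a necessary and sufficient condition. This is done both for convergence under all mirror maps and for each prescribed quadratic mirror map (Theorems 1 and 2, Corollary 1).
2. Under this condition, the SSPMD iterates converge almost surely to a single point. Convergence to a neighborhood under small bias holds without differentiability of the function or second derivatives of the mirror map (Theorem 2).
3. We prove that slowly vanishing Gaussian smoothing makes SZSPMD converge even when SSPMD cycles, unless the function has a global bilinear block. We show that this exception is necessary and that the logarithmic order of the smoothing schedule is sharp (Theorem 3).

## II. Notation and Math Preliminary

### A. Notation

Points of $\mathbb R^n\times\mathbb R^m$ are written $z=(x,y)$ and gradient vectors $g=(p,q)$. Primes, bars and stars pass to the components. The norm $\|\cdot\|$ is Euclidean, $\|z\|_H^2=z^\top Hz$, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. The letter $C$ denotes a positive constant that may change from line to line. It never depends on time, on the step sizes or on the smoothing parameter.

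### B. Math Preliminaries

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be nonempty, compact and convex, and put $\mathcal Z=\mathcal X\times\mathcal Y$. A *mirror map* is a function $R(z)=R_x(x)+R_y(y)$ that is continuously differentiable near $\mathcal Z$ and $\sigma$-strongly convex on $\mathcal Z$. It is *quadratic* if $R=\frac12\|\cdot\|_H^2$ with $H=\operatorname{diag}(H_x,H_y)\succ0$. The Bregman divergence

$$D(z',z)=R(z')-R(z)-\langle\nabla R(z),z'-z\rangle\ge\tfrac\sigma2\|z'-z\|^2$$

is uniformly continuous on $\mathcal Z^2$ and vanishes on the diagonal.

If $z^+$ minimizes $\alpha\langle G,\cdot\rangle+D(\cdot,z)$ over $\mathcal Z$, then [3, Lemma 2.1]

$$D(z',z^+)\le D(z',z)-\alpha\langle G,z-z'\rangle+\frac{\alpha^2\|G\|^2}{2\sigma}\qquad\forall z'\in\mathcal Z.\tag{1}$$

We use two martingale facts. A martingale bounded in $L^2$ converges almost surely. A nonnegative supermartingale satisfies $\mathbb P(\sup_kV_k\ge r)\le\mathbb EV_0/r$.

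## III. Problem Statement

We consider the problem $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}L(x,y)$ under the following standing assumption, which is implied by the bounded (sub/super) gradient assumption of [1].

**Assumption 1.** The function $L$ is convex-concave and Lipschitz on $\mathcal Z$.

By the minimax theorem, the set $\mathcal S=\mathcal S_x\times\mathcal S_y$ of saddle points is nonempty and compact. Let $L^*$ be the saddle value. For $z\in\mathcal Z$, let $A(z)$ be the set of all $g$ such that

$$L(x,y')-L(x',y)\le\langle g,z-z'\rangle\qquad\forall z'\in\mathcal Z.\tag{2}$$

Equivalently, $p$ is a subgradient of $L(\cdot,y)$ relative to $\mathcal X$, and $-q$ is a supergradient of $L(x,\cdot)$ relative to $\mathcal Y$. Thus $A$ incorporates the normal cone of $\mathcal Z$. It is monotone, its graph is closed, and $0\in A(z)$ exactly when $z\in\mathcal S$.

We measure bias by $\beta(z,g)=\operatorname{dist}((z,g),\operatorname{gph}A)$. Fix a bound $M$. Applying (2) at a nearest point of the graph gives, for $\|g\|\le M$,

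$$L(x,y')-L(x',y)\le\langle g,z-z'\rangle+C\beta(z,g).\tag{3}$$

We now describe the obstruction to convergence. Take $z^*\in\mathcal S$, $v,a\in\mathbb R^n$ and $w,b\in\mathbb R^m$, with $x^*\pm v\in\mathcal X$ and $y^*\pm w\in\mathcal Y$. Suppose that for all $(x,y)\in\mathcal Z$ and $\theta\in[-1,1]^2$,

$$\begin{aligned}L(x^*+\theta_1v,\,y)&\le L^*+\theta_1\langle b,y-y^*\rangle,\\ L(x,\,y^*+\theta_2w)&\ge L^*+\theta_2\langle a,x-x^*\rangle.\end{aligned}\tag{4}$$

At $z[\theta]=(x^*+\theta_1v,y^*+\theta_2w)$ these inequalities read

$$\theta_1\theta_2\langle a,v\rangle\le L(z[\theta])-L^*\le\theta_1\theta_2\langle b,w\rangle.$$

Using both signs of $\theta_1\theta_2$, and then subtracting the two lines of (4), we obtain

$$c:=\langle a,v\rangle=\langle b,w\rangle,\qquad L(z[\theta])=L^*+c\,\theta_1\theta_2,\qquad(\theta_2a,-\theta_1b)\in A(z[\theta]).\tag{5}$$

Replacing $(v,b)$ by $(-v,-b)$ preserves (4) and changes the sign of $c$.

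**Definition 1.** A tuple $(z^*,v,w,a,b)$ satisfying (4) with $c>0$ is a *rotation*. It is *aligned with $H$* if $a=\omega H_xv$ and $b=\omega H_yw$ for some $\omega>0$.

Every rotation is aligned with some $H$. Indeed, $H_x=aa^\top/c+I-vv^\top/\|v\|^2$ is positive definite and maps $v$ to $a$, and $H_y$ is built in the same way. Also, (5) shows that $z[\theta]\notin\mathcal S$ for every nonzero $\theta\in(-1,1)^2$.

**Assumption 2.** Either (i) there is no rotation, or (ii) $R=\frac12\|\cdot\|_H^2$ and no rotation is aligned with $H$.

To compare this with earlier conditions, put

$$\Gamma=\Gamma_x\times\Gamma_y=\{z\in\mathcal Z:\ L(x,y^\circ)=L(x^\circ,y)=L^*\ \ \forall z^\circ\in\mathcal S\}.$$

The strictness assumption of [1] states that $\Gamma=\mathcal S$.

**Proposition 1.** *Each of the following excludes rotations.*

1. *$L$ is constant on $\Gamma$. This holds if $\Gamma_x=\mathcal S_x$ or $\Gamma_y=\mathcal S_y$.*
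2. *$L$ is $C^1$ and strictly coherent, that is, $\langle\nabla_xL(z),x-x^*\rangle>\langle\nabla_yL(z),y-y^*\rangle$ for all $z\in\mathcal Z\setminus\mathcal S$ and $z^*\in\mathcal S$.*
3. *At each saddle point, $x^*$ is an extreme point of $\mathcal X$ or $y^*$ is an extreme point of $\mathcal Y$.*

*Proof.* Suppose a rotation exists. For $z^\circ\in\mathcal S$, (4) gives

$$L^*\le L(x^*\pm\theta_1v,y^\circ)\le L^*\pm\theta_1\langle b,y^\circ-y^*\rangle,$$

which forces equality. The same argument applies to $y$, so $z[\theta]\in\Gamma$. By (5), $L$ is not constant on $\Gamma$. On the other hand, $L=L^*$ on $\mathcal S_x\times\Gamma_y$ and on $\Gamma_x\times\mathcal S_y$ by definition. This proves part 1. In part 2, both sides vanish at $z[(\frac12,0)]\notin\mathcal S$. Part 3 follows because $v,w\ne0$. ∎

**Remark 1.** Part 1 covers Lagrangians that are strictly convex in $x$ and affine in the multiplier. For an example of part 3, take $L=xy(x-y)$ on $[0,1]^2$. Here $\mathcal S=\{0\}$ and $\Gamma$ is the whole square, so the assumption of [1] fails at every point outside $\mathcal S$. Strict coherence fails on the axes. Nevertheless there is no rotation.

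## IV. Projected Dynamical System in Non-Euclidean Domain

For $R\in C^2$, the solutions of the projected dynamics of [1] are absolutely continuous curves in $\mathcal Z$ that satisfy

$$\nabla^2R(z(t))\,\dot z(t)\in-A(z(t))\quad\text{for almost every }t.\tag{6}$$

### A. An Integral Representation

We work with an integral inequality that needs no Hessian and also applies to the iterates. A measurable map $(z,g):I\to\mathcal Z\times\mathbb B_M$ on an interval $I$ is a *$\delta$-path* if $\int_I\beta(z,g)\le\delta$ and

$$D(z',z(t))-D(z',z(s))+\int_s^t\langle g,z-z'\rangle\le\delta\qquad\forall z'\in\mathcal Z\tag{7}$$

for all $s\le t$ in $I$. By (3), inequality (7) implies

$$D(z',z(t))-D(z',z(s))+\int_s^t\big[L(x,y')-L(x',y)\big]\le\delta+C\int_s^t\beta(z,g).\tag{8}$$

The next lemma shows that the long-run statistics of such paths produce solutions of (4).

**Lemma 1.** *Let $\nu$ be a probability measure with compact support $\Sigma\subset\operatorname{gph}A$ and mean $(\bar z,\bar g)$. Suppose that*

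$$\int\langle g,z-z'\rangle\,d\nu\le0\qquad\forall z'\in\mathcal Z.\tag{9}$$

*Define*

$$W_x=\operatorname{span}\{(x-\bar x,\bar q-q):(z,g)\in\Sigma\},\qquad W_y=\operatorname{span}\{(y-\bar y,p-\bar p):(z,g)\in\Sigma\}.$$

*Then $\bar z\in\mathcal S$, and $\langle\bar g,z-\bar z\rangle=0$ on $\Sigma$. Moreover, all sufficiently small $(v,b)\in W_x$ and $(w,a)\in W_y$ satisfy (4) with $z^*=\bar z$.*

*Proof.* Jensen's inequality, (2) and (9) give $L(\bar x,y')\le L(x',\bar y)$ for all $z'$. Hence $\bar z\in\mathcal S$, as in the usual averaging argument [3]. On $\Sigma$ we therefore have

$$\begin{aligned}\langle p,x-\bar x\rangle&\ge L(x,y)-L(\bar x,y)\ge L(x,y)-L^*,\\ \langle q,y-\bar y\rangle&\ge L(x,\bar y)-L(x,y)\ge L^*-L(x,y).\end{aligned}$$

The sum of the left sides is continuous and nonnegative, and its integral is nonpositive by (9). So all four inequalities are equalities on $\Sigma$.

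Now (9) reduces to $\langle\bar g,z'-\bar z\rangle\ge0$ for $z'\in\mathcal Z$. This holds separately in each component, because $\mathcal Z$ is a product. The nonnegative function $\langle\bar g,z-\bar z\rangle$ has mean zero, so it vanishes on $\Sigma$.

Substituting the equalities into the (sub/super) gradient inequalities gives, for $(z,g)\in\Sigma$ and $z'\in\mathcal Z$,

$$\begin{aligned}L(x',y)&\ge L^*+\langle p,x'-\bar x\rangle\ge L^*+\langle p-\bar p,x'-\bar x\rangle,\\ L(x,y')&\le L^*-\langle q,y'-\bar y\rangle\le L^*+\langle\bar q-q,y'-\bar y\rangle.\end{aligned}$$

Consider the set of pairs $(w,a)$ such that $\bar y+w\in\mathcal Y$ and $L(x',\bar y+w)\ge L^*+\langle a,x'-\bar x\rangle$ for all $x'\in\mathcal X$. It is convex by concavity of $L$ in $y$, and it contains the generators of $W_y$.

The convex hull of these generators is a neighborhood of $0$ in $W_y$. Otherwise some nonzero linear functional on $W_y$ would be nonnegative on all of them. Having $\nu$-mean zero, it would vanish on all of them, which is impossible. This proves the second line of (4). The first line follows in the same way from convexity in $x$. ∎

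### B. Recurrence to the Set of Saddle Points

**Lemma 2.** *Under Assumption 2, for every $r>0$ there are $T,\delta>0$ such that every $\delta$-path on a closed interval of length $T$ comes within distance $r$ of $\mathcal S$.*

*Proof.* Otherwise there are $(1/j)$-paths $(z_j,g_j)$ on $[0,j]$ with $\operatorname{dist}(z_j(t),\mathcal S)>r$ for all $t$.

**Case (i): there is no rotation.** Let $\nu_j$ be the law of $(z_j(t),g_j(t))$ for $t$ uniform in $[0,j]$. Along a subsequence, $\nu_j\to\nu$ weakly. Since $\int\beta\,d\nu_j\to0$, the support $\Sigma$ of $\nu$ lies in $\operatorname{gph}A$. Dividing (7) by $j$ gives (9).

By Lemma 1 and (5), the absence of rotations implies $\langle a,v\rangle=\langle b,w\rangle=0$ for all $(v,b)\in W_x$ and $(w,a)\in W_y$. Thus $\langle g-\bar g,z'-\bar z\rangle=0$ for any two points $(z,g),(z',g')$ of $\Sigma$. Since also $\langle\bar g,z'-\bar z\rangle=0$, we obtain

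$$\langle g,z-z'\rangle=0\qquad\forall(z,g),(z',g')\in\Sigma.\tag{10}$$

Let $e_j(t)$ be the distance from $(z_j(t),g_j(t))$ to $\Sigma$. Its time average tends to zero, so there are $s_j\in[0,j-1]$ with $e_j(s_j)+\int_{s_j}^{s_j+1}e_j\to0$. By (10),

$$|\langle g_j(t),z_j(t)-z_j(s_j)\rangle|\le C\big(e_j(t)+e_j(s_j)\big).$$

Now (7) with $z'=z_j(s_j)$ gives $\sup_{t\in[s_j,s_j+1]}\|z_j(t)-z_j(s_j)\|\to0$. Pass to a subsequence with $z_j(s_j)\to\hat z$, and take the limit in (8) on $[s_j,s_j+1]$. This gives $L(\hat x,y')\le L(x',\hat y)$ for all $z'$. Hence $\hat z\in\mathcal S$, a contradiction.

**Case (ii): $R$ is quadratic.** By (7) with $z'=z_j(s)$, the number $\rho=\sup_{[s,t]}\|z_j-z_j(s)\|$ satisfies $\frac\sigma2\rho^2\le1/j+M(t-s)\rho$. Hence $\rho\le C(t-s)+Cj^{-1/2}$. By the Arzelà–Ascoli argument, a subsequence converges locally uniformly to a Lipschitz curve $z:[0,\infty)\to\mathcal Z$. This curve satisfies (8) with right side zero, and differentiation gives $-H\dot z\in A(z)$ almost everywhere.

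We next use the isometry argument of [9], [10]. By monotonicity, $\|z(t+h)-z(t)\|_H$ is nonincreasing in $t$. Let $\zeta:\mathbb R\to\mathcal Z$ be a locally uniform limit of shifts $z(t_i+\cdot)$ with $t_i\to\infty$. It inherits (8) and hence solves the same inclusion. It avoids $\mathcal S$, so it is not constant. Moreover, $\|\zeta(t+h)-\zeta(t)\|_H$ does not depend on $t$.

The maps $\zeta(t)\mapsto\zeta(t+h)$ therefore extend to a continuous one-parameter group of affine $H$-isometries of the affine hull of the orbit. The group fixes the center of the smallest $H$-ball containing the orbit. Consequently $\zeta$ is a constant $\bar z$ plus a finite sum of sinusoids with distinct positive frequencies. Write one nonzero term as

$$(v,\tilde w)\cos\omega t+(\tilde v,w)\sin\omega t.$$

After shifting time by $\pi/(2\omega)$ if necessary, we have $(v,w)\ne0$.

The almost periodic curve $(\zeta,-H\dot\zeta)$ has a limiting occupation measure with mean $(\bar z,0)$, whose support is the closure of the curve. This measure satisfies (9), because $\langle H\dot\zeta,\zeta-z'\rangle$ is the derivative of a bounded function. In the notation of Lemma 1, for all $t$,

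$$(\zeta_x(t)-\bar x,\ H_y\dot\zeta_y(t))\in W_x,\qquad(\zeta_y(t)-\bar y,\ -H_x\dot\zeta_x(t))\in W_y.$$

Taking the cosine coefficient in the first relation and the sine coefficient in the second gives $(v,\omega H_yw)\in W_x$ and $(w,\omega H_xv)\in W_y$. After scaling by a common small factor, these pairs satisfy (4). By (5), $c=\omega\|v\|_{H_x}^2=\omega\|w\|_{H_y}^2>0$. We have found a rotation aligned with $H$, a contradiction. ∎

### C. Stability of the Continuous Time Dynamics

**Lemma 3.** *Under Assumption 2, for every $\epsilon>0$ there is $B>0$ with the following property. Let $(z,g):[0,\infty)\to\mathcal Z\times\mathbb B_M$ be measurable and satisfy (7) for all $t\ge s$ with $\delta=\Delta(s)$, where $\Delta(s)\downarrow0$.*

1. *If $\limsup_{t\to\infty}\beta(z(t),g(t))\le B$, then $\limsup_{t\to\infty}\operatorname{dist}(z(t),\mathcal S)\le\epsilon$.*
2. *If $\int_0^\infty\beta(z,g)<\infty$, then $z(t)$ converges to a point of $\mathcal S$.*

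*Proof.* For $z^*\in\mathcal S$, (8) gives

$$\tfrac\sigma2\|z(t)-z^*\|^2\le D(z^*,z(s))+\Delta(s)+C\int_s^t\beta(z,g).\tag{11}$$

Choose $r$ so that $D\le\sigma\epsilon^2/4$ on pairs at distance at most $r$. Take $T,\delta$ from Lemma 2, and choose $B$ with $2BT\le\delta$ and $2CBT\le\sigma\epsilon^2/4$.

In part 1, the restriction to $[t-T,t]$ is a $\delta$-path for large $t$. It contains a time $s$ at which $z(s)$ is within $r$ of some $z^*\in\mathcal S$. Then (11) gives $\|z(t)-z^*\|^2\le\epsilon^2+o(1)$.

In part 2, Lemma 2 applies for every $r$ on all sufficiently late intervals. So some $z^*\in\mathcal S$ is a cluster point. Let $s\to\infty$ in (11) along times with $z(s)\to z^*$. ∎

**Theorem 1.** *If $R\in C^2$ and Assumption 2 holds, every solution of (6) converges to a saddle point. If $R=\frac12\|\cdot\|_H^2$ and some rotation is aligned with $H$, then (6) has a periodic solution that avoids $\mathcal S$.*

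*Proof.* Put $g=-\nabla^2R(z)\dot z$. Taking $z'=z(t-h)$ in (2) and letting $h\downarrow0$ gives $\sigma\|\dot z\|^2\le-\langle g,\dot z\rangle\le C\|\dot z\|$. So $g$ is essentially bounded. Since $\frac d{dt}D(z',z)=-\langle g,z-z'\rangle$, Lemma 3 applies with $\Delta=0$ and $\beta=0$ almost everywhere.

For an aligned rotation, (5) shows that $z[(\frac12\cos\omega t,\frac12\sin\omega t)]$ solves (6). ∎

## V. SSPMD Algorithm

From a deterministic point $z_0\in\mathcal Z$, the algorithm of [1] computes

$$z_{k+1}=\arg\min_{z\in\mathcal Z}\{\alpha_k\langle G_k,z\rangle+D(z,z_k)\}.\tag{12}$$

Here $G_k$ estimates the subgradient in $x$ and the negative supergradient in $y$. The update splits into one mirror step for each variable.

**Assumption 3.** For some filtration $(\mathcal F_k)$, the vector $G_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[\|G_k\|^2\mid\mathcal F_k]\le M^2$. The step sizes are deterministic and positive, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

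Put $g_k=\mathbb E[G_k\mid\mathcal F_k]$ and $\beta_k=\beta(z_k,g_k)$. The oracle is *unbiased* if $\beta_k=0$. An additive bias $b_k$ gives $\beta_k\le\|b_k\|$. Let $\tau_k=\sum_{i<k}\alpha_i$, and set $(z(t),g(t))=(z_k,g_k)$ for $t\in[\tau_k,\tau_{k+1})$.

**Lemma 4.** *Suppose Assumption 3 holds and $\sum\alpha_k^2\tau_{k+1}^{2\kappa}<\infty$ for some $\kappa\ge0$. Almost surely, (7) holds for all $t\ge s$ with $\delta=\Delta(s)$, where $\Delta$ is nonincreasing and $\Delta(s)=o(s^{-\kappa})$.*

*Proof.* Put $\xi_i=G_i-g_i$ and sum (1) over $k\le i<l$. Uniformly in $z'$, the error in (7) on $[\tau_k,\tau_l]$ is controlled by the sums of

$$\alpha_i\xi_i,\qquad\alpha_i\langle\xi_i,z_i\rangle,\qquad\alpha_i^2\|G_i\|^2.$$

All three series converge almost surely after the $i$th term is multiplied by $\tau_{i+1}^\kappa$. Indeed, the first two are then martingales bounded in $L^2$, and the third has finite expectation. By Abel summation, the unweighted sums over $k\le i<l$ are $o(\tau_{k+1}^{-\kappa})$ uniformly in $l$. Incomplete steps at the two ends contribute at most $C(\alpha_k+\alpha_l)$, which obeys the same bound. Finally, replace $\Delta(s)$ by its supremum over later times. ∎

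### A. Convergence Analysis of the SSPMD Algorithm

**Theorem 2.** *Let Assumptions 1 and 3 hold.*

**(a)** *Suppose Assumption 2 holds. Almost surely on the event $\sum\alpha_k\beta_k<\infty$, the iterates converge to a point of $\mathcal S$. Moreover, for every $\epsilon>0$ there is $B>0$, depending only on $\epsilon,L,\mathcal Z,R,M$, such that almost surely*

$$\limsup_k\beta_k\le B\quad\Longrightarrow\quad\limsup_k\operatorname{dist}(z_k,\mathcal S)\le\epsilon.$$

**(b)** *Suppose $R=\frac12\|\cdot\|_H^2$ and some rotation is aligned with $H$. There are $\hat z\in\mathcal Z$ and $C>0$ such that, for every oracle with deterministic bounds $\beta_k\le\bar\beta_k$,*

$$\mathbb P\Big(\inf_k\operatorname{dist}(z_k,\mathcal S)=0\Big)\le C\Big(\|z_0-\hat z\|^2+\sum_k(\alpha_k^2+\alpha_k\bar\beta_k)\Big).\tag{13}$$

*Proof.* Part (a) follows from Lemma 4 with $\kappa=0$ and Lemma 3.

For (b), we may assume that the sum in (13) is finite and that $\omega^2\sum\alpha_k^2\le1$. Otherwise (13) is trivial for $C\ge\omega^2$. Define

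$$\theta^0=(\tfrac12,0),\qquad\theta^{k+1}=\theta^k+\omega\alpha_k(-\theta_2^k,\theta_1^k),\qquad\zeta_k=z[\theta^k],\qquad\hat z=\zeta_0.$$

Since $\|\theta^{k+1}\|^2=(1+\omega^2\alpha_k^2)\|\theta^k\|^2$, we have $\frac14\le\|\theta^k\|^2\le\frac e4<1$. The image of this annulus is compact and disjoint from $\mathcal S$. Let $2r>0$ be its $H$-distance from $\mathcal S$.

By (5), $h_k=(\theta_2^ka,-\theta_1^kb)$ belongs to $A(\zeta_k)$. Alignment gives $\zeta_{k+1}=\zeta_k-\alpha_kH^{-1}h_k$. The iterate $z_{k+1}$ is the $H$-projection of $z_k-\alpha_kH^{-1}G_k$ onto $\mathcal Z$. For $V_k=\|z_k-\zeta_k\|_H^2$, it follows that

$$\begin{aligned}\mathbb E[V_{k+1}\mid\mathcal F_k]&\le V_k-2\alpha_k\langle g_k-h_k,z_k-\zeta_k\rangle+C\alpha_k^2\\&\le V_k+C(\alpha_k^2+\alpha_k\bar\beta_k).\end{aligned}$$

The last step uses monotonicity at a point of $\operatorname{gph}A$ nearest to $(z_k,g_k)$. Thus $V_k+C\sum_{i\ge k}(\alpha_i^2+\alpha_i\bar\beta_i)$ is a nonnegative supermartingale. The event in (13) implies $\sup_kV_k\ge r^2$, and the maximal inequality completes the proof. ∎

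Say that SSPMD *converges for $R$* if $\operatorname{dist}(z_k,\mathcal S)\to0$ almost surely for every initial point and all unbiased oracles and step sizes satisfying Assumption 3.

**Corollary 1.** *SSPMD converges for every mirror map if and only if there is no rotation. It converges for $\frac12\|\cdot\|_H^2$ if and only if no rotation is aligned with $H$. In both cases, the iterates converge almost surely to a single saddle point.*

*Proof.* Sufficiency is Theorem 2(a). For necessity, recall that every rotation is aligned with some $H$. Start at $\hat z$ and take $\sum\alpha_k^2$ small in (13). A bounded unbiased oracle exists, because a Lipschitz convex function on a convex set has a global convex extension with the same Lipschitz constant. ∎

**Remark 2.** By Proposition 1, Theorem 2(a) contains Theorems 4 and 5 of [1]. Corollary 1 shows that no weaker assumption on $(L,\mathcal X,\mathcal Y)$ can replace the absence of rotations in a theorem valid for all mirror maps. The failure in (13) occurs for every unbiased oracle with the given moment bound, and for all initial points near $\hat z$, once the step sizes are small.

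### B. Convergence Analysis of the SZSPMD Algorithm

Let $J=\operatorname{diag}(I_n,-I_m)$, let $u_k$ be independent standard Gaussian vectors in $\mathbb R^{n+m}$, and let $\mu_k\in(0,1]$ be deterministic. SZSPMD is the update (12) with the estimator of [18],

$$G_k=\frac{L(z_k+\mu_ku_k)-L(z_k)}{\mu_k}\,Ju_k,\tag{14}$$

and with step sizes as in Assumption 3. The queries may leave $\mathcal Z$, so we need a global assumption.

**Assumption 4.** The function $L:\mathbb R^{n+m}\to\mathbb R$ is convex-concave, and $|L(z)|\le Ce^{C\|z\|}$.

Let $\varphi_\mu$ be the density of $\mu u$ for a standard Gaussian $u$. Put $L_\mu=L*\varphi_\mu$ and $F_\mu=J\nabla L_\mu$. The function $L_\mu$ is smooth and convex-concave. Differentiating the density gives

$$\begin{aligned}\nabla L_\mu(z)&=\mu^{-1}\mathbb E\big[(L(z+\mu u)-L(z))u\big],\\ \nabla^2L_\mu(z)&=\mu^{-2}\mathbb E\big[(L(z+\mu u)-L(z))(uu^\top-I)\big].\end{aligned}$$

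The slope of a convex function on a ball is bounded by its oscillation on the ball with radius larger by one. Hence $L$ is $Ce^{Cr}$-Lipschitz on $\mathbb B_r$. It follows that $\|G_k\|\le C\|u_k\|^2e^{C\|u_k\|}$, so Assumption 3 holds with $g_k=F_{\mu_k}(z_k)$. It also follows that, on each fixed ball and for $\mu,\mu'\in(0,1]$,

$$|L_\mu-L|\le C\mu,\qquad\|\nabla^2L_\mu\|\le\frac C\mu,\qquad\|F_\mu-F_{\mu'}\|\le\frac{C|\mu-\mu'|}\mu.\tag{15}$$

**Corollary 2.** *Under Assumptions 2 and 4, if $\mu_k\to0$, then $\operatorname{dist}(z_k,\mathcal S)\to0$ almost surely.*

*Proof.* The bounded pairs $(z_k,g_k)$ satisfy (2) for $L_{\mu_k}$. By (15), their cluster points satisfy (2) for $L$. Hence $\beta_k\to0$, and Theorem 2(a) applies. ∎

We now drop Assumption 2. Call $v\in\mathbb R^n$ *flat* if $s\mapsto L(x+sv,y)$ is affine for every $(x,y)\in\mathbb R^{n+m}$. Define flat $w\in\mathbb R^m$ in the same way.

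**Definition 2.** A *bilinear block* is a pair of flat vectors $v,w$ whose mixed difference $L(v,w)-L(v,0)-L(0,w)+L(0,0)$ is nonzero.

Let $v$ be flat. If $p$ is a subgradient of $L(\cdot,y)$ at any point, its affine minorant forces the slope along every line parallel to $v$ to equal $\langle p,v\rangle$. The same reasoning applies to $w$. Therefore

$$L(x+sv,y)=L(x,y)+s\ell_v(y),\qquad L(x,y+sw)=L(x,y)+s\ell'_w(x).\tag{16}$$

The function $\ell_v=\lim_{s\to\pm\infty}L(sv,\cdot)/s$ is both concave and convex, hence affine. So is $\ell'_w$. Thus (16) also holds for $L_\mu$, with the same $\ell_v$ and $\ell'_w$.

By (16), the flat vectors form subspaces $E_x$ and $E_y$. Put $E=E_x\times E_y$ and let $P$ be the orthogonal projection onto $E^\perp$. Then

$$F_\mu(z+e)=F_\mu(z)+Ke\quad(e\in E),\qquad K(v,w)=(\nabla\ell'_w,-\nabla\ell_v),\tag{17}$$

where $K$ is linear and independent of $\mu$. The mixed difference equals both $\langle\nabla\ell_v,w\rangle$ and $\langle\nabla\ell'_w,v\rangle$. Hence $KE\perp E$ when there is no block.

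Gaussian smoothing brings curvature from distant regions into $\mathcal Z$. The next lemma bounds this curvature from below.

**Lemma 5.** *Under Assumption 4 there is $C_0$ such that, with $\lambda=e^{-C_0/\mu^2}$ and $\mu\in(0,1]$, the map $F_\mu$ is $\lambda^{-1}$-Lipschitz on a ball containing $\mathcal Z\cup P\mathcal Z$, and*

$$\langle F_\mu(z)-F_\mu(z'),z-z'\rangle\ge\lambda\|P(z-z')\|^2\qquad\forall z,z'\in\mathcal Z.\tag{18}$$

*Proof.* The distributional Hessian $\partial^2_{xx}L$ is a Radon measure $Q$ on $\mathbb R^{n+m}$ with positive semidefinite values. The subspaces $\ker Q(\mathbb B_r)$ decrease with $r$. Their intersection is $E_x$, because a continuous function whose second distributional derivative along $v$ vanishes is affine along $v$. Hence $\ker Q(\mathbb B_r)=E_x$ for some finite $r$.

Choose a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $\mathcal Z-\mathbb B_r$. For $\mu\le1$ we have $\varphi_\mu\ge e^{-C/\mu^2}\chi$. Convolution with the nonnegative difference preserves convexity in $x$. Thus, on $\mathcal Z$,

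$$\nabla^2_{xx}L_\mu\succeq e^{-C/\mu^2}(\chi*Q)\succeq e^{-C/\mu^2}Q(\mathbb B_r).$$

The same argument applies to $-\nabla^2_{yy}L_\mu$. These two matrices form the symmetric part of the Jacobian of $F_\mu$. Integration along a segment gives (18) for large $C_0$. The Lipschitz bound follows from (15). ∎

Define the residual $\operatorname{res}_\mu(z)=\max_{z'\in\mathcal Z}\langle F_\mu(z),z-z'\rangle$. It vanishes at the saddle points of $L_\mu$. By (2) and (15),

$$\operatorname{Gap}(z):=\max_{z'\in\mathcal Z}[L(x,y')-L(x',y)]\le\operatorname{res}_\mu(z)+C\mu.\tag{19}$$

We need a quantitative counterpart of Lemma 2.

**Lemma 6.** *Suppose Assumption 4 holds, there is no bilinear block, and $\nabla R$ is Lipschitz on $\mathcal Z$. Let a measurable curve $z(\cdot)$ in $\mathcal Z$ satisfy (7), with $g=F_\mu(z)$ and $\delta=T^{-1/2}$, on a closed interval of length $T\ge2$. Then $\operatorname{res}_\mu(z(s))\le C\lambda^{-2}T^{-1/4}$ at some time $s$ in that interval.*

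*Proof.* Let $z^*$ be a saddle point of $L_\mu$ on $\mathcal Z$, and put

$$\psi(z)=\langle F_\mu(z^*),z-z^*\rangle+\lambda\|P(z-z^*)\|^2.$$

Both terms are nonnegative, and (18) gives $\psi(z)\le\langle F_\mu(z),z-z^*\rangle\le C$. By (7), the integral of $\psi(z(\cdot))$ over the interval is at most $C$. So the interval contains some $[s,s+1]$ with

$$\psi(z(s))+\int_s^{s+1}\psi(z(t))\,dt\le C/T.\tag{20}$$

For $z,z'\in\mathcal Z$, write $h=z-z^*$ and $h'=z'-z^*$. By (17),

$$F_\mu(z)=F_\mu(z^*)+K(I-P)h+\big[F_\mu(Pz)-F_\mu(Pz^*)\big].$$

The bracket has norm at most $\lambda^{-1}\|Ph\|$. Since $KE\perp E$, we obtain

$$\begin{aligned}\langle F_\mu(z),z'-z\rangle&\le\psi(z')+C\lambda^{-1}(\|Ph\|+\|Ph'\|)\\&\le C\lambda^{-3/2}\big(\sqrt{\psi(z)}+\sqrt{\psi(z')}\big).\end{aligned}$$

Insert this into (7) with $z'=z(s)$. By (20) and the Cauchy–Schwarz inequality,

$$\sup_{t\in[s,s+1]}\|z(t)-z(s)\|\le\rho:=C\lambda^{-3/4}T^{-1/4}.$$

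Now apply (7) on $[s,s+1]$ with arbitrary $z'$. The function $D(z',\cdot)$ is $C$-Lipschitz, and $z\mapsto\langle F_\mu(z),z-z'\rangle$ is $C\lambda^{-1}$-Lipschitz. Hence $\operatorname{res}_\mu(z(s))\le\delta+C\lambda^{-1}\rho\le C\lambda^{-2}T^{-1/4}$. ∎

**Theorem 3.** *Let Assumption 4 hold and let $z_k$ be the SZSPMD iterates.*

**(a)** *If there is no bilinear block and $\mu_k\equiv\mu$, then $z_k$ converges almost surely to a point $z_\infty$ with $\operatorname{Gap}(z_\infty)\le C\mu$.*

**(b)** *Suppose there is no bilinear block, $\nabla R$ is Lipschitz on $\mathcal Z$, and $\mu_k\to0$. Suppose also that for some $\kappa>0$,*

$$\sum_k\alpha_k^2\tau_{k+1}^{2\kappa}<\infty,\qquad|\mu_{k+1}-\mu_k|=O(\alpha_k\tau_{k+1}^{-\kappa}),\qquad\mu_k^2\log\tau_k\to\infty.\tag{21}$$

*Then $\operatorname{dist}(z_k,\mathcal S)\to0$ almost surely.*

**(c)** *If $L$ has a bilinear block, there are constraint sets and an initial point for which Euclidean SZSPMD satisfies $\liminf_k\operatorname{dist}(z_k,\mathcal S)>0$ with positive probability, for every choice of $(\alpha_k)$ and $(\mu_k)$.*

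**(d)** *If $\limsup_k\mu_k^2\log\tau_k<\infty$, the same failure occurs on $[-1,1]^2$ for some function that satisfies Assumption 4 and has no bilinear block.*

*Proof.* **(a)** Suppose $L_\mu$ had a rotation. By (5), the left side of (18) vanishes for $z=z[(1,1)]$ and $z'=z^*$. Thus $v$ and $w$ are flat. By (16) for $L_\mu$, their mixed difference is $c>0$, a contradiction. Since (14) is unbiased for $L_\mu$, Theorem 2(a) gives convergence to a saddle point of $L_\mu$. Now apply (19).

**(b)** The saddle points of $L_\mu$ move with $\mu$, so we compare the iterates with approximate saddle points chosen at a suitable scale. We may assume $\kappa\le1$. Work on the event of Lemma 4. Fix $r>0$ and partition $\mathcal Z$ into $N$ cells of diameter at most $r$. Put $\gamma=\kappa6^{-N}/4$.

For large $t$, let $\mu=\mu_k$, where $t\in[\tau_k,\tau_{k+1})$. By (21), $\lambda=t^{-o(1)}$ and $1/\mu\le\sqrt{\log t}$. On $I=[t-t^{\kappa/4},t]$, the smoothing parameter differs from $\mu$ by $O(t^{-3\kappa/4})$. By (15), replacing $g$ with $F_\mu(z)$ changes the integrals in (7) by $O(t^{-\kappa/2}\sqrt{\log t})$. Thus, for large $t$, (7) holds on $I$ with $g=F_\mu(z)$ and $\delta=t^{-\kappa/4}$.

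For $0\le j\le N$, define

$$\eta_j=t^{-\gamma6^j},\qquad U_j=\{z\in\mathcal Z:\operatorname{res}_\mu(z)\le\eta_j\}.$$

These sets are nonempty and nested. The number of cells that meet $U_j$ is nonincreasing in $j$ and lies in $\{1,\dots,N\}$. Hence, for some $j<N$, the sets $U_j$ and $U_{j+1}$ meet exactly the same cells.

Take $T=\eta_j^{-5}$. For large $t$ we have $2\le T\le t^{\kappa/4}$, so $\delta\le T^{-1/2}$. Lemma 6 provides $s\in[t-T,t]$ with

$$\operatorname{res}_\mu(z(s))\le C\lambda^{-2}\eta_j^{5/4}\le C\lambda^{-2}t^{-\gamma/4}\eta_j\le\eta_j.$$

Therefore some $z'\in U_{j+1}$ lies within distance $r$ of $z(s)$. By monotonicity, for all $z\in\mathcal Z$,

$$\langle F_\mu(z),z-z'\rangle\ge\langle F_\mu(z'),z-z'\rangle\ge-\eta_{j+1}=-\eta_j^6.$$

Applying (7) on $[s,t]$ gives

$$\tfrac\sigma2\|z(t)-z'\|^2\le Cr^2+T\eta_j^6+\delta\le Cr^2+t^{-\gamma}+t^{-\kappa/4}.$$

By (19), $\operatorname{Gap}(z')\to0$ as $t\to\infty$, so $\operatorname{dist}(z',\mathcal S)\to0$ by compactness. Thus $\limsup_t\operatorname{dist}(z(t),\mathcal S)\le Cr$, with $C$ independent of $r$. Let $r\downarrow0$.

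**(c) and (d).** In each case it suffices to find a rotation aligned with the identity and deterministic bias bounds with $\sum\alpha_k\bar\beta_k<\infty$. To see this, start at the point $\hat z$ of Theorem 2(b). Choose $k_0$ so that the tail from $k_0$ contributes less than $\frac14$ to (13). With positive probability, $u_0,\dots,u_{k_0-1}$ are so small that $C\|z_{k_0}-\hat z\|^2<\frac14$. Conditionally on such a history, (13) shows that the later iterates stay away from $\mathcal S$ with probability at least $\frac12$.

For (c), normalize the block so that $\|v\|=\|w\|=1$ and its mixed difference $c$ is positive. By (16), $L(\theta_1v,\theta_2w)$ is $c\,\theta_1\theta_2$ plus an affine function. Let $z^*$ be its critical point in this plane, and take

$$\mathcal X=x^*+[-1,1]v,\qquad\mathcal Y=y^*+[-1,1]w.$$

Then $a=cv$ and $b=cw$ give a rotation aligned with the identity. By (16), $L_\mu-L$ is constant on $\mathcal Z$, so $\beta_k=0$.

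For (d), take $L(x,y)=xy+\max\{|x|-r,0\}$ with $r>1$. No nonzero $v$ is flat, so there is no block. On $[-1,1]^2$ we have $L=xy$, which has a rotation aligned with the identity. The Gaussian tail bound gives

$$\beta_k\le\bar\beta_k:=2\exp\Big(-\frac{(r-1)^2}{2\mu_k^2}\Big).$$

If $r$ is large enough, $\bar\beta_k\le2\tau_{k+1}^{-2}$ for all large $k$. Finally, $\sum\alpha_k\tau_{k+1}^{-2}<\infty$ by comparison with $\int^\infty t^{-2}dt$. ∎

**Remark 3.** Condition (21) holds for $\alpha_k=(k+1)^{-a}$ and $\mu_k=(\log(k+3))^{-b}$ whenever $\frac12<a<1$ and $0<b<\frac12$. For $b\ge\frac12$, part (d) applies. The admissible schedules do not depend on $L$.

**Remark 4.** A block makes $|L(sv,sw)|$ grow quadratically in $s$, so a globally Lipschitz function has none. Moreover, for any $L$ satisfying Assumption 4, the function $L(x,y)+\operatorname{dist}(x,\mathcal X)$ has no nonzero flat $v$ and agrees with $L$ on $\mathcal Z$. Thus every such problem, including a bilinear game, falls under Theorem 3(b) after changing the function only at infeasible points.

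## VI. Conclusion and Future Direction

Rotations are the only obstruction to almost sure convergence of SSPMD under all mirror maps. For a prescribed quadratic map, only the aligned rotations matter. Gaussian smoothing removes every rotation that does not come from a global bilinear block, and SZSPMD retains this benefit when the smoothing vanishes slowly enough.

The results are asymptotic and give no convergence rate. Theorem 3(b) gives convergence to the set $\mathcal S$, and convergence to a single point in that regime remains open. Two further questions are to find an exact criterion for a prescribed nonquadratic mirror map, and to treat maps such as the entropy, whose gradient is unbounded at the boundary.
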